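\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,parskip,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OBJ}{\mathrm{OBJ}}
\newcommand{\G}{\mathcal{G}}

\title{\textbf{Learning-augmented online caching: the optimal ratio up to $o(1)$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A cache stores $k$ pages and serves a sequence of requests. A request to an absent page is a \textit{cache miss}: the page is loaded, and an \textit{eviction strategy} selects a page to remove. Offline, the number of misses is minimized by evicting the page that is needed last \cite{Belady}. The \textit{competitive ratio} of an online strategy compares its misses with this minimum, denoted by $\OPT$. For randomized strategies the best ratio is known exactly: it is the harmonic number $H_k$ \cite{Fiat,MS,ACN}.

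In the \textit{learning-augmented} model of Lykouris and Vassilvitskii \cite{LV}, an oracle attaches to each request a prediction of when the same page will be requested again. The achievable ratio then depends on the total absolute error $\eta$ of the oracle, mainly through the normalized loss
\[
x=\frac{\eta}{k\cdot\OPT}.
\]
Earlier work identified its order of growth. We determine it up to a vanishing additive term: whenever $x\to\infty$ and $x=o(k)$, the optimal ratio is
\[
\ln x+2+\ln(e-1)+o(1).
\]

Section~\ref{s:related} surveys earlier bounds, and Section~\ref{s:contrib} states ours. Section~\ref{s:problem} fixes notation. Section~\ref{s:alg} describes the algorithm. Section~\ref{s:tools} studies the structures it maintains, and Section~\ref{s:upper} bounds its cost. Section~\ref{s:lower} proves the matching lower bound. Section~\ref{s:concl} lists open questions.

\section{Related Work}\label{s:related}

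We write $\OBJ_{\mathcal S}$ for the number of misses of a strategy $\mathcal S$. Two strategies can be merged at almost no cost.

\begin{theorem}[\cite{BB}, as stated in \cite{Wei,SPDD24}]\label{t:combine}
For any strategies $\mathcal S_1,\mathcal S_2$ and any $\gamma\in(0,1/4)$, some randomized strategy $\mathcal S$ satisfies
$\E\,\OBJ_{\mathcal S}\le(1+\gamma)\min\{\E\,\OBJ_{\mathcal S_1},\E\,\OBJ_{\mathcal S_2}\}+O(k/\gamma)$ on every input.
\end{theorem}

The first guarantee with predictions was $2+O(\min\{\sqrt{\eta/\OPT},\log k\})$ \cite{LV}. Rohatgi \cite{Rohatgi} achieved $O(1+\min\{1,x\}\log k)$ and proved the lower bound $\Omega(\log\min\{x/\log k,k\})$. Wei \cite{Wei} showed that \textsc{BlindOracle}, which evicts the page with the latest prediction, has ratio $O(1+x)$.

Skachkov, Ponomaryov, Dorn and Demin \cite{SPDD24} proved that \textsc{BlindOracle} misses at most $\OPT+\eta$ times. Their main theorem gives the ratio $O(1+\sqrt x)$ for a randomized algorithm, \textsc{AlternatingOracle}. Chen et al.\ \cite{Chen} obtained an algorithm that is optimal for perfect predictions and $(H_k+O(1))$-competitive in general.

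The closest result to ours is a recent paper \cite{SPDD27} by the authors of \cite{SPDD24}. Its algorithm is optimal for perfect predictions, is always $H_k$-competitive, and has ratio
\[
1+O\big(\min\{\eta/\OPT,\;1+\ln(1+x),\;\ln k\}\big).
\]
The same paper shows that the excess over one is optimal up to a constant factor.

\section{Our Contribution}\label{s:contrib}

Let $R_k(x)$ be the best competitive ratio of a randomized strategy on inputs with $\eta\le xk\cdot\OPT$, and put
\[
\kappa:=2+\ln(e-1)=2.5413\ldots
\]

\begin{theorem}\label{t:main}
For all $2\le x\le k$,
\[
\ln x+\kappa-O\Big(\frac1x+\Big(\frac xk\Big)^{1/6}\Big)\;\le\;R_k(x)\;\le\;\ln x+\kappa+O\Big(\frac{\ln x}{\sqrt x}\Big).
\]
The lower bound holds even if no prediction is later than the true request time.
\end{theorem}

This replaces the $O(\sqrt x)$ of \cite{SPDD24} and the $\Theta(\log x)$ of \cite{SPDD27} by a formula whose leading coefficient and additive constant are both exact. The additive constant determines how accurate an oracle has to be. In the range $1\ll x\ll k$, the largest loss compatible with ratio $r$ is
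\[
\eta=(1+o(1))\,\frac{e^{r-2}}{e-1}\,k\cdot\OPT ,
\]
and any constant uncertainty in the ratio would leave this threshold undetermined by a constant factor. The upper bound holds for arbitrary inputs and is attained without knowledge of $x$ (Corollary~\ref{c:oblivious}).

Several ingredients are borrowed. Our tokens are a form of the work-function structure of \cite{KP}. Selecting pages by random priorities within that structure comes from \textsc{OnlineMin} \cite{BMN}, and Lemma~\ref{l:heavy} is a backwards analysis in the style of \cite{Seidel}. Evicting a uniformly random cached page to gain time is an idea of \cite{Rohatgi,SPDD24}. Our hard inputs refine the reveal-and-replay inputs of \cite{SPDD27}, with many surplus pages as in \cite{Rohatgi}.

\section{Problem statement}\label{s:problem}

We use the notation of \cite{SPDD24}. The requests are $\sigma(1),\dots,\sigma(T)$. The time of the next request to $\sigma(s)$ is $\nu(s)$, with $\nu(s)=T+1$ if there is none. Request $s$ arrives with a prediction $\omega(s)$. Writing $u^+=\max\{u,0\}$, set
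\[
\eta^+(s)=(\omega(s)-\nu(s))^+,\qquad \eta^-(s)=(\nu(s)-\omega(s))^+,\qquad \eta=\sum_s\big(\eta^+(s)+\eta^-(s)\big).
\]
The cache starts empty, and a page is evicted only on a miss with a full cache. The input does not depend on the algorithm's random bits. Formally, $R_k(x)$ is the infimum of those $r$ for which some online strategy satisfies $\E\,\OBJ\le r\cdot\OPT+c$ on all inputs with $\eta\le xk\cdot\OPT$, where $c$ does not depend on the input. All constants in $O(\cdot)$ are absolute.

We refer to a page by the \textit{index} of its latest request. Index $s$ is \textit{alive} at times $s\le t<\nu(s)$ and \textit{dies} at time $\nu(s)$. Let $N[u,t]$ be the number of distinct pages among $\sigma(u),\dots,\sigma(t)$. It equals the number of indices $s\ge u$ alive at time $t$.

For the upper bound we assume integer predictions. This loses nothing: unbiased random rounding to a neighbouring integer preserves $|\omega(s)-\nu(s)|$ in expectation, and Theorem~\ref{t:alg} below is linear in $\eta$.

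\section{Algorithm}\label{s:alg}

Our algorithm, \textsc{StagedOracle}, creates a \textit{token} for each eviction that is provably unavoidable. A token occupies an alive index, and only occupied pages are evicted. Hence we pay, in effect, for the moves of tokens.

A token first passes through a random number $J$ of \textit{stages}. In each stage it either \textit{sits} on a page with a late prediction or \textit{parks} on a random page. It is then \textit{released} and follows its \textit{shadow}, which searches the remaining candidates by random priorities. The stages cost about $J+1$ moves. Each further stage lets the search start from $e$ times fewer candidates per token, which saves one move; any surplus of candidates is charged to the oracle. The purpose of randomizing $J$ is that different values of $J$ charge disjoint parts of the oracle's error.

\paragraph{Parameters.} Fix an integer $n$ with $100\le n\le k$. For $1\le l\le K:=1+\lfloor\ln n\rfloor$ put
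\[
n_l=\lfloor ne^{1-l}\rfloor,\qquad m_l=n_l+\dots+n_K .
\]
Also put $m=m_1$, $b=\lfloor k/\sqrt n\rfloor$, $k'=k-3b-1$ and $\theta=k/k'=1+O(n^{-1/2})$. The integer $m_{l+1}$ is at most $ne^{1-l}/(e-1)$, so $m_{l+1}\le n_l$. Therefore
\begin{equation}\label{e:par}
m_l\le 2n_l,\qquad m_{l+1}\le m_l/2,\qquad l+\ln n_l\le 1+\ln n,\qquad m\ge\frac{e}{e-1}\,n-K-2 .
\end{equation}
The number $J$ is drawn once for the whole input, with $\Prb(J=j)=n_j/m$.

\paragraph{Tokens.} Time $t$ is a token if, for some $u<t$, the number $N[u,t]$ exceeds $k$ plus the number of tokens in $(u,t)$. Tokens are grouped into \textit{blocks} of $b$ consecutive tokens. A block \textit{closes} at the time $C$ of the first token of the next block; if there is none, $C=\infty$. For an index $s$, let $f(s)$ be the first token greater than $s$. Statements involving $f(s)$ concern only indices for which it exists.

\paragraph{Schedule.} When token $i$ appears, it claims a set $G_l(i)$ for each $l\le K$. The eligible indices are the alive $s<i$ such that $f(s)$ is in the block of $i$ and $s$ lies in no earlier set $G_l(i')$. The token takes the $m_l$ eligible indices with the largest predictions. If there are too few, it pads the set with dummies of prediction $-\infty$.

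Let $d_l(i)$ be the least prediction in $G_l(i)$. Define
\begin{equation}\label{e:D}
D_0(i)=i,\qquad D_l(i)=\min_{i'\ge i}\ \max\{D_{l-1}(i')+k,\ d_l(i')\},
\end{equation}
where $i'$ ranges over the block of $i$. \textit{Stage} $l$ of token $i$ is the time interval $[D_{l-1}(i),D_l(i))$. For an index $s$ we write $D_l[s]:=D_l(f(s))$. We call $s$ \textit{$l$-protected} if $s\in G_l(i)$ for some $i$ and $\omega(s)>D_{l-1}(i)+k$. None of this is random.

\paragraph{Open indices.} For each $l\le J$, token $i$ draws $a_l(i)$ uniformly and independently from $G_l(i)$. Stage $l$ is \textit{guided} if $a=a_l(i)$ is $l$-protected. In that case $a$ is \textit{open} for $i$ at the times $o_l\le t<c_l$, where
\[
o_l=\max\{i,\ D_{l-1}(i)-k\}.
\]
For $l=J$ we set $c_l=\nu(a)$. For $l<J$, the time $c_l$ is the minimum of $\nu(a)$, of $D_l(i)$, and of the opening times $o_{l'}$ of all guided stages $l'>l$, of any token, that drew the same index $a$. The algorithm ignores the open indices of closed blocks.

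\paragraph{Shadows.} The shadow of token $i$ \textit{enters} at time $\min\{D_J(i),C\}$. Shadows that enter at the same time form a \textit{batch}, and batches are ordered by time. A batch is \textit{regular} if it enters before its block closes. An index $s$ belongs to the batch of $f(s)$. It is \textit{present} when it is alive and its batch has entered.

A set of present indices is \textit{independent} if its members can be matched to distinct entered shadows, each to a shadow of the same or a later batch. This defines a transversal matroid.

When a batch enters, its indices receive \textit{priorities} $Y(s)$, independently given the draws. Suppose the batch is regular and $s\in G_J(i)$ is $J$-protected. Then $Y(s)$ is uniform on $[0,1/m_J]$ if $s=a_J(i)$, and uniform on $(1/m_J,1]$ otherwise. All other priorities are uniform on $[0,1]$. Thus, given only $J$, every priority is uniform on $[0,1]$. An index is \textit{light} if $Y(s)\le1/n_J$ and \textit{heavy} otherwise.

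Shadows \textit{hold} present indices, and a present index that is not held is \textit{free}. The shadows of a batch enter one at a time, starting with those to which (S1) applies. On entering, and whenever its index dies, the shadow of $i$ uses the first applicable rule.
\begin{itemize}
\item[(S1)] If it is entering in a regular batch, stage $J$ is guided and $a_J(i)$ is alive, it takes $a_J(i)$.
\item[(S2)] If it has never used (S3) and its own or an earlier batch has a free light index, it takes one from the latest such batch.
\item[(S3)] It takes the free index of least priority that keeps the held set independent. If there is none, it holds nothing from then on, but still counts as entered.
\end{itemize}

\paragraph{Frames.} From the first token on, we keep $k'$ \textit{frames}. At time $t$ they contain distinct alive indices that are not held, not open, and different from $t$. When the index of a frame ceases to qualify, it is replaced by a fixed deterministic rule.

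A replacement is a \textit{tick} if the old index died, or was taken by the shadow whose index died at this step. Any other replacement is a \textit{bump}. At most one index dies per step, so \textit{at most one frame ticks per step}. Each block draws an independent uniformly random injection that assigns a frame to each of its $b$ tokens.

\paragraph{Moving the tokens.} A sitting token occupies the open index it chose. A parked token occupies the index in its frame. A released token occupies whatever its shadow holds. When a block closes, all its tokens are released.

An unreleased token is \textit{displaced} when it appears, when it sits on $a_l(i)$ and time $c_l$ arrives, and when it is parked and its frame ticks. It then runs Algorithm~\ref{a:move}.

\begin{algorithm}[h]
\caption{\textsc{StagedOracle}: token $i$ is displaced at time $t$}\label{a:move}
\begin{algorithmic}[1]
\IF{some index is open for $i$}
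\STATE Sit on such an index
\ELSIF{$t\le D_J(i)$}
\STATE Park
\ELSIF{$i$ was displaced by a tick}
\STATE Release $i$
\ELSE
\STATE Release $i$ with probability $\min\{1,(t-D_J(i))/k\}$, and otherwise park
\ENDIF
\end{algorithmic}
\end{algorithm}

Step $t$ proceeds in the following order. The previous index of $\sigma(t)$ dies, and its shadow, if any, chooses again. Then blocks, tokens and claims are updated, shadows enter, frames are refilled, and tokens move. Finally, if an eviction is needed, we evict any cached page whose index is occupied. Lemma~\ref{l:feasible} shows that all of this is possible.

\begin{theorem}\label{t:alg}
On every input, \textsc{StagedOracle} with parameter $n$ satisfies
\[
\E\,\OBJ\le\Big(2+\ln n+O\Big(\frac{\ln n}{\sqrt n}\Big)\Big)\OPT+\Big(1-\frac1e+O\Big(\frac1{\sqrt n}\Big)\Big)\frac{\eta}{nk}+k .
\]
\end{theorem}

The proof runs as follows. There are at most $\OPT$ tokens (Lemma~\ref{l:tokens}), and it suffices to count their moves (Lemma~\ref{l:feasible}). Heavy indices cost $\ln n_J$ per token (Lemma~\ref{l:heavy}). The stages cost about $J+1$ per token, plus a charge to $\eta^+$, minus a refund for sitting beyond the last stage (Lemma~\ref{l:decisions}). Light indices are paid for by $\eta^-$ and by exactly this refund (Lemma~\ref{l:light}).

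\section{Tokens and shadows}\label{s:tools}

Let $h$ be the total number of tokens, and $h(u,t]$ the number of tokens in $(u,t]$.

\begin{lemma}\label{l:tokens}
\begin{itemize}
\item[(a)] $N[u,t]\le k+h(u,t]$ for all $u\le t$. If a token has appeared by time $t$, equality holds for some $u$ with $h(u,t]\geq 1$.
\item[(b)] $h\le\OPT$.
\item[(c)] At time $t$, all but at most $k$ alive indices $s$ can be matched to distinct tokens $i$ with $s<i\le t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $t$ is not a token, the inequality holds by definition. Otherwise it follows by induction from $N[u,t]\le N[u,t-1]+1$. For equality, take the $u$ that witnessed the last token up to time $t$.

(b) Let $p(t)$ count the misses of a fixed optimal strategy up to time $t$, so that $p(t)-p(u)\ge N[u,t]-k$. We show $h(0,t]\le p(t)$ by induction. It suffices to consider a token $t$, with witness $u$. Then $h(0,t]\le h(0,u]+N[u,t]-k\le p(t)$.

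(c) A set of alive indices with least element $u$ has at most $N[u,t]$ elements and exactly $h(u,t]$ neighbours. Apply (a) and the deficiency form of Hall's theorem.
\end{proof}

\begin{lemma}\label{l:schedule}
Let $1\le l\le K$.
\begin{itemize}
\item[(a)] Within a block, $D_l(i)$ is nondecreasing in $i$, and $D_l(i)\ge D_{l-1}(i)+k$. For $i\le t$, the value $\min\{D_l(i),t+k+1\}$ is known at time $t$.
\item[(b)] If $s\in G_l(i)$ is $l$-protected, then $D_l(i)=D_l[s]\le\omega(s)$. If some member of $G_l(i)$ is not $l$-protected, then $D_l(i)=D_{l-1}(i)+k$.
\item[(c)] If an index $s$ is not $l$-protected and $\nu(s)>D_l[s]$, then $\omega(s)\le D_l[s]$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{e:D} by induction on $l$, since a token $i'>t$ contributes a value greater than $t+k$.

Given $s$, let $i^*\ge f(s)$ attain the minimum defining $D_l[s]$. Then $i^*<D_l[s]$ and $d_l(i^*)\le D_l[s]$. Moreover, $D_l(i)=D_l[s]$ for all tokens $i$ with $f(s)\le i\le i^*$. The claiming rule gives:
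\begin{center}
$(*)$ if $\omega(s)>D_l[s]$ and $s$ is alive at time $i^*$, then $s\in G_l(i)$ for some $i\le i^*$.
\end{center}

(b) Every $s\in G_l(i)$ satisfies $D_l(i)\le\max\{D_{l-1}(i)+k,\omega(s)\}$. This proves the second statement, and $D_l(i)\le\omega(s)$ in the first. Suppose that $D_l(i)>D_l[s]$ for a protected $s$. Then $i>i^*$, so $s$ is alive at time $i^*$, and $\omega(s)>D_l[s]$. By $(*)$ an earlier token claimed $s$, a contradiction.

(c) If $\omega(s)>D_l[s]$, then $(*)$ applies. The token $i$ that claimed $s$ has $\omega(s)>D_l(i)\ge D_{l-1}(i)+k$, so $s$ is protected.
\end{proof}

By (a), every opening, closing and entry time is known when it arrives. By (b), a $J$-protected index belongs to the batch of the token that claimed it. Hence priorities can be drawn online, and (S1) takes an index from the shadow's own batch.

Let $B$ be the set of held indices, and $V_y$ the set of present indices of priority at most $y$.

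\begin{lemma}\label{l:basis}
After each choice of a shadow and after each step, $B\cap V_y$ is a basis of $V_y$ for every $y\in[1/n_J,1]$.
\end{lemma}

\begin{proof}
Consider a free light index $s$, of batch $\beta$. A held index is given up only when it dies, so $s$ has been free since $\beta$ entered. Thus every entered shadow of a batch $\ge\beta$ has always used (S1) or (S2), and has always taken a light index of a batch $\ge\beta$. These shadows are all the neighbours of $s$. Hence, unless one of them is currently choosing, adding $s$ to the held light indices violates Hall's condition.

It follows that (S3) never takes a light index. The held light indices are therefore matched to their holders, and they form a basis of the present light indices.

For the other values of $y$ we use induction over events. The indices of a new batch are loops until its first shadow enters, so their arrival changes nothing. Neither does the death of a free index.

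A new shadow is adjacent to all present indices. It raises the rank of $V_y$ by one exactly when $V_y$ contains a free index. The rules choose an index lying in every such $V_y$.

Now let a held index $s$ die. If (S2) replaces it, the new light basis has the same size as the old one and lies in its span. The two spans coincide, so the claim persists.

Suppose instead that (S3) is used, and fix $y$. If $(B-s)\cap V_y$ is a basis of $V_y-s$, then no index of $V_y-s$ can be added, and the claim persists. Otherwise $V_y-s$ has the old rank and contains an index whose fundamental circuit with respect to $B$ includes $s$. That index can be added to $B-s$. So the index chosen by (S3) lies in $V_y$ and completes the basis.
\end{proof}

A \textit{move} occurs when a token comes to occupy an index that it did not occupy at the previous step.

\begin{lemma}\label{l:feasible}
The algorithm is well defined, and $\OBJ$ is at most $k$ plus the number of moves.
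\end{lemma}

\begin{proof}
We first check that the frames can be filled. Take $u$ with $N[u,t]=k+h(u,t]$ from Lemma~\ref{l:tokens}(a). A shadow adjacent to an index $s\ge u$ belongs to a token in $(u,t]$, or to the block of the first such token. As $B$ is independent, at least $k-b$ alive indices are not held. A token has at most two open indices at a time, since $c_l\le D_l(i)\le o_{l'}$ for $l'\ge l+2$. This leaves at least $k-3b-1=k'$ qualifying indices.

Next, tokens occupy distinct indices. By the definition of $c_l$, no index is open for two tokens at once. An index $a$ open at a stage $l<J$ is not yet present, because $t<D_l(i)=D_l[a]\le D_J[a]$. An index open at stage $J$ is either not present, or held by the shadow of the same token under (S1). Frames avoid all held and open indices.

A token occupies an index whenever its shadow has not entered or holds an index. By Lemma~\ref{l:basis}, $|B|$ is at least the number of indices matched in Lemma~\ref{l:tokens}(c) to tokens whose shadows have entered. So the set $W(t)$ of pages with unoccupied alive indices has size at most $k$. It contains $\sigma(t)$. On a miss with a full cache, some cached page therefore lies outside $W(t)$ and can be evicted.

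A page enters $W$ at its first request, and again between each eviction and the following miss on it. Pages leave $W$ only through moves, and $|W|\le k$. The bound follows.
\end{proof}

From now on we condition on $J=j$, until the proof of Theorem~\ref{t:alg}.

\begin{lemma}\label{l:heavy}
The expected number of heavy indices that are ever held is at most $h\ln n_j$.
\end{lemma}

\begin{proof}
After the input ends, let the remaining present indices die one by one in a fixed order, with the shadows still following their rules. This can only increase the count. The sequence of matroids depends only on the input and on $j$.

For an index $s$ that is ever present, let $Z_s(y)$ be the event that $s$ is not spanned by $V_y-s$ just before it dies. If $Z_s(y)$ holds and $Y(s)\le y$, this death lowers the rank of $V_y$. The rank rises only when a shadow enters, and then by at most one. Hence
\begin{equation}\label{e:rank}
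\sum_s\Prb\big(Z_s(y),\ Y(s)\le y\big)\le h .
\end{equation}

We claim that for $y>1/n_j$ and $u\le y$,
\begin{equation}\label{e:neg}
\Prb\big(Z_s(y)\mid Y(s)=u\big)\ \ge\ \Prb\big(Z_s(y)\mid Y(s)=y\big).
\end{equation}
The other priorities have the same law under both conditions, except when $s\in G_j(i)$ is a protected index of a regular batch and $u\le1/m_j$. In that case the first condition forces $a_j(i)=s$, while the second makes $a_j(i)$ uniform on $G_j(i)-s$. We can pass from the first law to the second by lowering at most one other priority. This can only enlarge $V_y-s$, which proves \eqref{e:neg}.

Since $Y(s)$ is uniform, \eqref{e:rank} and \eqref{e:neg} give $\sum_s\Prb(Z_s(y)\mid Y(s)=y)\le h/y$. A heavy index $s$ that is ever held is still held just before it dies. Priorities are almost surely distinct, so Lemma~\ref{l:basis} then implies $Z_s(Y(s))$. The expected count is therefore at most $\int_{1/n_j}^1(h/y)\,dy=h\ln n_j$.
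\end{proof}

\section{Staged Strategies}\label{s:upper}

Let $\G$ consist of all draws $a_l(i)$ and all priorities. Together with the input and $j$, it determines the shadows, the open indices and the contents of the frames. The frame of a token is uniform and independent of $\G$. So for every token and every time $t$,
\begin{equation}\label{e:tick}
\Prb(\text{its frame ticks at time }t\mid\G)\le1/k' .
\end{equation}
Put $w(u)=\min\{1,u^+/k\}$. The \textit{refund} of token $i$ is
\[
z_i=w\big(\nu(a_j(i))-D_j(i)\big)
\]
if its stage $j$ is guided, and $z_i=0$ otherwise.

We divide the error of each index along its schedule:
\begin{align*}
\varepsilon^+_l(s)&=\#\{t\in[D_{l-1}[s],D_l[s]) : \nu(s)\le t<\omega(s)\},\\
\varepsilon^-_l(s)&=\#\{t\in[D_l[s],D_l[s]+k) : \omega(s)\le t<\nu(s)\}.
\end{align*}
For dummies both values are zero. In each line the intervals for different $l$ are disjoint, so
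\begin{equation}\label{e:split}
\sum_{l=1}^K\varepsilon^+_l(s)\le\eta^+(s),\qquad\sum_{l=1}^K\varepsilon^-_l(s)\le\eta^-(s).
\end{equation}

A \textit{decision} is a run of Algorithm~\ref{a:move} that ends in sitting or parking. Let $\chi_i$ be the number of guided stages $l<j$ of token $i$ for which $a_l(i)$ is also drawn by some token at stage $l+1$.

\begin{lemma}\label{l:decisions}
Given $\G$, the expected number of decisions of token $i$ is at most
\[
\theta\Big(j+1-z_i+\chi_i+\frac1k\sum_{l\le j}\varepsilon^+_l(a_l(i))\Big).
\]
\end{lemma}

\begin{proof}
We omit the argument $i$. The closing of the block and the end of the input only cut the sequence of decisions short, so we ignore them. Let $g$ be the number of guided stages. The token decides to sit at most $g$ times.

Call a time $t$ in stage $l\le j$ \textit{covered} if the stage is guided and $t<c_l$. Let $U$ be the number of uncovered times in $[i,D_j)$. By Lemma~\ref{l:schedule}(b), an unguided stage has length $k$.

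Consider a guided stage $l$, with $a=a_l$. The same lemma shows that the stage lies in $[D_{l-1}[a],D_l[a])$ and ends no later than $\omega(a)$. So at most $\varepsilon_l^+(a)$ of its times satisfy $t\ge\nu(a)$. Any other uncovered time is due to a stage $l'>l$ that opens the same index. That opening happens no earlier than $D_{l'-1}[a]-k$. This is $D_l-k$ for $l'=l+1$, and at least $D_l$ for larger $l'$. Hence
\begin{equation}\label{e:U}
U\le k(j-g)+k\chi_i+\sum_{l\le j}\varepsilon^+_l(a_l).
\end{equation}

It remains to count parking decisions. Call a guided stage $l$ \textit{long} if $c_l>D_{l-1}$. A \textit{gap} is a maximal interval $[\alpha,\beta]\subseteq[i,D_j]$ during which no long stage has its index open. Every parking decision up to time $D_j$ lies in a gap. Between two parking decisions the token's frame must tick. By \eqref{e:tick}, a gap contains at most $1+(\beta-\alpha)/k'$ parking decisions in expectation.

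Suppose $\beta<D_j$. Then $\beta+1=o_l=D_{l-1}-k$ for a long stage $l$, and so
\[
1+\frac{\beta-\alpha}{k'}\le\frac{D_{l-1}-\alpha}{k'} .
\]
Every earlier long stage opened by time $\beta$, and thus closed by time $\alpha$. So all of $[\alpha,D_{l-1})$ is uncovered. The next gap starts after $D_{l-1}$, so these intervals are disjoint from each other and from later gaps.

If $z_i=0$, there may also be a gap with $\beta=D_j$. Then $[\alpha,D_j)$ is uncovered, and only the term $1=1-z_i$ remains to be paid. The token sits at no time $t\ge D_j$, so it makes no parking decision after $D_j$.

If $z_i>0$, then $a_j$ is open at time $D_j$, and no gap ends there. The only possible parking decision after $D_j$ occurs when $a_j$ dies. It has probability at most $1-z_i$.

In both cases the expected number of decisions is at most $g+(1-z_i)+U/k'$. Now apply \eqref{e:U} and $\theta\ge1$.
\end{proof}

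\begin{lemma}\label{l:release}
Let the block of token $i$ close at time $C$, and let $t\le C$. Given $\G$, the probability that $i$ is released before time $t$ is at most $\theta\,w(t-D_j(i))$. It is zero if stage $j$ is guided and $t\le\nu(a_j(i))$.
\end{lemma}

\begin{proof}
Write $D=D_j(i)$. Algorithm~\ref{a:move} releases the token only after $D$, and only when no index is open for it. This proves the second statement.

If $z_i=0$, a release before $t$ requires a tick in $(D,t)$. If $z_i>0$ and $t>c_j$, it requires either a successful coin toss at time $c_j$, which has probability at most $(c_j-D)/k$, or a tick in $[c_j,t)$. By \eqref{e:tick}, the probability is at most $(t-D)^+/k'$ in both cases. It is also at most $1\le\theta$.
\end{proof}

\begin{lemma}\label{l:light}
The expected number of light indices ever occupied by a released token is at most
\[
\theta\sum_i\E z_i+\frac{\theta}{kn_j}\sum_s\varepsilon^-_j(s)+\frac{h(k+b)}{b\,n_j}.
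\]
\end{lemma}

\begin{proof}
Let $s$ be an index that is ever present, and let $C$ be the closing time of the block of $f(s)$.

First consider the indices with $\nu(s)>C$. Within one block they belong to distinct pages. They lie in $[u,v]$, where $v$ is the last token of the block and $u$ is the last token of the previous block, or $u=1$ for the first block. By Lemma~\ref{l:tokens}(a) there are at most $k+b$ of them. At most $h/b$ blocks close, and each index is light with probability $1/n_j$. This gives the last term.

Now let $\nu(s)\le C$. Then the batch of $s$ is regular and $\nu(s)>D_j[s]$. Put $w_s=w(\nu(s)-D_j[s])$. Given $\G$, at most one shadow ever holds $s$. If $s$ is light, the token $i$ of this shadow is in the same or a later batch. It is in the same block, since later blocks enter after $C$. Hence $D_j(i)\ge D_j[s]$. By Lemma~\ref{l:release}, this token is released before $s$ dies with conditional probability at most $\theta w_s$.

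If $s$ is not $j$-protected, Lemma~\ref{l:schedule}(c) gives $w_s=\varepsilon^-_j(s)/k$. Since $s$ is light with probability $1/n_j$, these indices give the middle term.

Finally, let $s\in G_j(i)$ be $j$-protected. If $s=a_j(i)$, then $s$ is held by the shadow of $i$, and by Lemma~\ref{l:release} this token is not released before $s$ dies. The probability that $s$ is light and $s\ne a_j(i)$ is
\[
\frac1{n_j}-\frac1{m_j}\le\frac1{m_j}
\]
by \eqref{e:par}. So $s$ contributes at most $\theta w_s/m_j$. On the other hand, $D_j(i)=D_j[s]$ by Lemma~\ref{l:schedule}(b), so the outcome $a_j(i)=s$ contributes exactly $w_s/m_j$ to $\E z_i$. This gives the first term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:alg}]
A move results from a decision, from a bump of a parked token, or from a released token following its shadow. Moves of the last kind go to distinct held indices, so Lemmas~\ref{l:heavy} and~\ref{l:light} count them.

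A bump is caused by the entry of a shadow or the opening of an index. Thus there are at most $(j+1)h$ bumps. Given $\G$, each affects a token of the current block with probability at most $b/k'$.

An index is drawn at stage $l$ with probability at most $1/m_l$, independently of the other stages. In particular, $\E\chi_i\le\sum_{l\le j}1/m_l$. We now add Lemmas~\ref{l:heavy}, \ref{l:decisions} and~\ref{l:light}. The refunds cancel, and Lemma~\ref{l:feasible} gives
\begin{align*}
\E[\OBJ\mid J=j]\le k&+h\Big(\ln n_j+\Big(\theta+\frac b{k'}\Big)(j+1)+\theta\sum_{l\le j}\frac1{m_l}+\frac{k+b}{b\,n_j}\Big)\\
&+\frac\theta k\sum_s\Big(\sum_{l\le j}\frac{\varepsilon^+_l(s)}{m_l}+\frac{\varepsilon^-_j(s)}{n_j}\Big).
\end{align*}

Average over $J$, using $\Prb(J=j)=n_j/m$ and $\Prb(J\ge l)=m_l/m$. By \eqref{e:split}, the second line averages to at most $\theta\eta/(km)$. By \eqref{e:par}, $J+1+\ln n_J\le2+\ln n$ and $\E J\le2$. Therefore
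\[
\E\,\OBJ\le k+h\Big(2+\ln n+3\Big(\theta-1+\frac b{k'}\Big)+\frac Km\Big(\theta+1+\frac kb\Big)\Big)+\frac{\theta\eta}{km}.
\]
The theorem follows from $h\le\OPT$, from $b=\Theta(k/\sqrt n)$, and from the bound on $m$ in \eqref{e:par}.
\end{proof}

For $160\le x\le k$, choose $n=\lceil(1-1/e)x\rceil$. On inputs with $\eta\le xk\cdot\OPT$, Theorem~\ref{t:alg} gives the ratio
\[
3+\ln x+\ln(1-1/e)+O\Big(\frac{\ln x}{\sqrt x}\Big)=\ln x+\kappa+O\Big(\frac{\ln x}{\sqrt x}\Big).
\]
For $x<160$ we only need $R_k(x)=O(1)$. This follows from monotonicity in $x$, or from $R_k(x)\le H_k$ if $k<160$. The upper bound of Theorem~\ref{t:main} is proved.

\begin{corollary}\label{c:oblivious}
For every $k\ge2$ there is a single randomized strategy whose ratio on every input is at most
\[
\min\Big\{1+\frac\eta\OPT,\ \ \ln x+\kappa+O\Big(\frac{\ln x}{\sqrt x}\Big),\ \ H_k\Big\}+O\Big(\frac1k\Big),\qquad x=\max\Big\{2,\frac{\eta}{k\cdot\OPT}\Big\},
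\]
with an additive cost that depends only on $k$.
\end{corollary}

\begin{proof}
Merge \textsc{BlindOracle}, an $H_k$-competitive strategy, and \textsc{StagedOracle} for all $100\le n\le k$. This takes at most $k$ applications of Theorem~\ref{t:combine}. With $\gamma=k^{-3}$ the total factor lost is $1+O(k^{-2})$. For $x>k$, note that $H_k\le\ln x+\kappa$.
\end{proof}

\section{Lower bound}\label{s:lower}

We now prove the lower bound of Theorem~\ref{t:main}. Put $q=\lfloor(k/x)^{1/6}\rfloor$. We may assume that $x$ and $q$ exceed a large absolute constant. Otherwise the claim reads $R_k(x)\ge\ln x-O(1)$. This is trivial for bounded $x$, and for bounded $q$ it follows by monotonicity after dividing $x$ by a constant.

Let $\delta=A(1/q+1/x)$ for a large absolute constant $A$. Define
\[
u_1=\lfloor(1-1/e)(1-\delta)qx\rfloor,\qquad u_0=q^2u_1,\qquad u_j=\max\{q,\lceil u_{j-1}/e\rceil\}\quad(2\le j\le L),
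\]
where $L=O(\ln(qx))$ is the first index with $u_L=q$. Set $u_{L+1}=q$ and $u_{L+2}=0$. We use $M=k+q$ pages. Since $2u_0\le2q^3x\le k$, we can fix two disjoint sets of $u_0$ pages each. They take turns being \textit{special}.

The input consists of a warm-up and $P$ \textit{phases}. Each phase lists the nonspecial pages in a fixed order, followed by the special pages in a fresh uniformly random order. It has $L+2$ \textit{rounds}, and round $j$ requests the first $M-u_j$ pages of the list. We call the first $M-u_{j-1}$ requests of this round \textit{replay $j$}, and the remaining ones \textit{reveal $j$}. The last round requests every page. The warm-up also requests every page once, ending with the set that is not special in the first phase.

For a page whose next request is its first one in a phase in which it is special, the oracle predicts the first step of reveal~1 of that phase. All other predictions are exact. No prediction is too late. Moreover, every prediction is determined by the requests made so far, so it says nothing about the unrevealed part of any list.

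\begin{lemma}\label{l:inputs}
Every such input satisfies $qP\le\OPT\le qP+M$ and $\eta\le xk\cdot\OPT$.
\end{lemma}

\begin{proof}
The last round of each phase forces $q$ misses. Conversely, an offline strategy can arrange to miss only on the last $q$ requests of each phase. On those misses, and at the end of the warm-up, it evicts the last $q$ pages of the next list. They lie in the other special set, and they are not requested again until the end of the next phase.

A special page first requested in round $j$ has error at most $u_0+(j-1)M$. So the loss per phase is at most $u_0^2+M\sum_{j\ge1}u_j$. For $j<L$ we have $u_j\le u_1e^{1-j}+2$, and hence
\[
\sum_{j\ge1}u_j\le\frac e{e-1}\,u_1+2L+2q\le qx\Big(1-\delta+O\Big(\frac1q+\frac1x\Big)\Big).
\]
Also $u_0^2\le q^6x^2\le kx$ and $M\le k(1+1/q)$. For large enough $A$, the loss per phase is therefore at most $xkq$.
\end{proof}

\begin{lemma}\label{l:phase}
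Every online strategy makes at least $q\big(3+\ln(u_1/q)-5/q\big)$ misses per phase in expectation.
\end{lemma}

\begin{proof}
After the warm-up, exactly $q$ pages are absent from the cache. We view them as the current ends of $q$ \textit{chains}: a miss on the end of a chain makes the evicted page its new end. Call a special page \textit{hidden} if it has not yet been requested in the phase. Given the past, the hidden pages are in uniformly random order. We count misses in three disjoint parts of the phase.

\textit{Round 1 and replay 2.} Consider the end of a chain just before reveal~1. If it is not special, it was requested in replay~1. So the chain had a miss in replay~1, and it has another in replay~2.

If it is special, then with probability $1-1/q$ it is not among the last $qu_1$ pages of the list. In that case the chain has a miss in reveal~1, after which at least $qu_1$ pages are hidden. The page evicted at that miss is among the last $u_1$ with conditional probability at most $1/q$. Otherwise it is requested by the end of replay~2. So this part has at least $2q(1-2/q)$ expected misses.

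\textit{Reveal $j$ and replay $j+1$, for $2\le j\le L$.} The number of absent hidden pages cannot increase during a reveal, since every miss there loads a hidden page. Let $X\le q$ be this number at the end of reveal~$j$. A request made when $v$ pages are hidden is a miss with probability at least $\E X/v$. So the reveal has at least $\rho_j\,\E X$ expected misses, where
\[
\rho_j=H_{u_{j-1}}-H_{u_j}\le\ln(u_{j-1}/u_j)\le1 .
\]
Replay $j+1$ requests all $q-X$ absent pages that are not hidden. Together, the reveal and the replay cost at least $\rho_j\,\E X+q-\E X\ge q\rho_j$. Summing over $j$ gives
\[
q(H_{u_1}-H_q)\ge q\big(\ln(u_1/q)-1/q\big).
\]

\textit{Round $L+2$.} It requests all $k+q$ pages, so it has at least $q$ misses.
\end{proof}

Suppose that a strategy satisfies $\E\,\OBJ\le r\cdot\OPT+c$ whenever $\eta\le xk\cdot\OPT$. By Lemma~\ref{l:inputs}, this applies to all our inputs. Averaging over them, using Lemma~\ref{l:phase} and letting $P\to\infty$, we obtain
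\[
r\ \ge\ 3+\ln\frac{u_1}q-\frac5q\ \ge\ \ln x+\kappa-O\Big(\frac1q+\frac1x\Big).
\]
This completes the proof of Theorem~\ref{t:main}.

\section{Conclusion}\label{s:concl}

For $1\ll x\ll k$, the optimal randomized ratio for caching with next-request predictions is $\ln x+2+\ln(e-1)+o(1)$. One algorithm attains it throughout this range without knowing the loss. Two questions are left open:
\begin{itemize}
\item What is the exact behaviour of $R_k(x)$ at the ends of the range, for constant $x$ and for $x=\Theta(k)$? There our bounds are tight only up to an additive constant.
\item Corollary~\ref{c:oblivious} loses $O(1/k)$ in the ratio and an additive cost. Can the sharp bound be combined with exact optimality for perfect predictions and exact $H_k$-competitiveness, the two guarantees of \cite{SPDD27}?
\end{itemize}

\end{document}
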